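# THE WEAKEST UNLEARNABLE SENTENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model theoretic learning the role of the halting set is played by an oracle for universal formulas. We ask which oracles arise when "for all" is replaced by an arbitrary first order sentence. For every $n$ there is a weakest sentence that is not $\Delta_n$. In particular there is a weakest unlearnable sentence, which says that a linear order has a greatest element. This follows from a dichotomy that strengthens Wadge's hardness theorem from continuous maps to interpretations. No oracle lies strictly between the trivial one and the first jump, but every later level contains a copy of every countable partial order.

## §1. Introduction.

The Turing degrees are complicated, but those that come from uniform definitions are not. Lachlan [13] showed that Post's problem has no uniformly degree invariant solution. Steel [21] showed, under determinacy, that the increasing uniformly invariant operators are prewellordered on a cone, with the jump as successor. Kihara and Montalbán [12] related this phenomenon to the Wadge hierarchy.

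Terwijn [22] developed the learning paradigm of Osherson and Weinstein [18] in parallel with computability theory. His counterpart of the halting set is an oracle for universal formulas. He obtains incomparable oracles by working over arithmetic and importing the Friedberg–Muchnik theorem [22, Example 2.9]. Unlike these, the universal oracle makes sense in every language: it applies the single sentence $\forall x\,R(x)$ to structures that the learner builds from its data. Any other sentence can be used in the same way, for instance "this linear order has a least element", which is the first unlearnable sentence in [22] (Example 2.7). We ask which oracles arise like this, and whether they are just the iterated jumps.

We first fix the setting. Languages are finite and relational, and include identity. Theories are consistent, and $\mathrm{mod}(T)$ is the class of countable (possibly finite) models of $T$. A $\Sigma_n$-formula has $n$ alternating blocks of quantifiers, the first existential, and a $\Pi_n$-formula is the negation of one. A sentence is $\Sigma_n$ or $\Pi_n$ *over* $T$ if it is equivalent over $T$ to such a sentence, and $\Delta_n$ *over* $T$ if it is both. We write $M\preceq_j N$ if $M$ is a substructure of $N$ and the two agree on $\Sigma_j$-formulas with parameters from $M$.

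An *environment* for $M$ is obtained by enumerating $M$, with repetitions allowed, and listing at step $i$ the atomic and negated atomic facts about the first $i$ entries. A *learner* is an arbitrary function on finite initial segments of environments. A sentence is *learnable* over $T$ if some learner converges to its truth value on every environment for every $M\in\mathrm{mod}(T)$. It is *one-shot learnable* if the learner can do this by waiting for some time and then giving a single verdict. The same terms apply to properties of tuples, where the learner is told the positions of the tuple in the enumeration. The one-shot learnable sentences are those that are $\Delta_1$ over $T$ [22, Proposition 2.5].

**THEOREM 1.1.** (Osherson, Stob, and Weinstein [17]) *The sentences learnable over $T$ are those that are $\Delta_2$ over $T$.*

The closest earlier result to ours is the following. Wadge [23] proved it for pure logic, using a theorem of Keisler [10] (see also [6]). The form with a background theory is in Andrews, Gonzalez, Lempp, Rossegger, and Zhu [1, Lemmas 4.1 and 4.3], where it is derived from worker arguments of Knight and Solovay.

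**THEOREM 1.2.** *Let $n\ge1$, let $T$ have only infinite models, and suppose that $\varphi$ is not $\Pi_n$ over $T$. For every $\boldsymbol\Sigma^0_n$ set $S\subseteq 2^\omega$ there is a continuous map sending each $X\in2^\omega$ to the atomic diagram of a model $M_X$ of $T$, such that $X\in S$ if and only if $M_X\models\varphi$.*

This suggests that only the iterated jumps occur. However, a continuous map can exploit the order in which the data arrive, whereas an oracle in the sense of [22] reports on the model itself. In section 2 we therefore define queries through interpretations.

In section 3 we prove that Theorem 1.2 has an invariant form. There is one $\Sigma_n$-sentence, over one finitely axiomatized theory, that reduces by an interpretation to every sentence that is not $\Pi_n$. This resembles Hurewicz's theorem [9] that the rationals are the only obstruction to a coanalytic set being $G_\delta$. In section 4 we deduce that the oracles fall into intervals $[\Lambda_n,J_n]$, where $J_n$ is the $n$-th jump and $\Lambda_1=J_1$. In section 5 we embed every countable partial order into each interval with $n\geq2$. A splitting of the $\Sigma^0_2$-complete problems under a different reducibility, which preserves witnesses, was found by Kihara [11].

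## §2. Sentences as oracles.

The following is essentially the notion of effective interpretation of [7], without the computability requirement.

**DEFINITION 2.1.** A *construction* $F$ from $T$ to $T'$ has a countable list of *terms* $t$, each with an arity $k_t\geq0$. It assigns to every $M\in\mathrm{mod}(T)$ a model $F(M)\in\mathrm{mod}(T')$ and partial maps $t:M^{k_t}\to F(M)$ whose ranges together cover $F(M)$. The following must be one-shot learnable over $T$:

- for every term $t$, whether $t(\bar a)$ is defined;
- for all terms $t_1,\dots,t_m$ and every atomic formula $\alpha$, including equations, whether $F(M)\models\alpha(t_1(\bar a_1),\dots,t_m(\bar a_m))$, given that these values are defined.

A *construction with parameters* does the same for pairs $(M,\bar p)$, where $\bar p$ is a tuple from $M$ of fixed length, known to the learners.

The learners of a construction can be coded by one set $X\subseteq\omega$. From $X$ and an environment for $M$ one can then compute an environment for $F(M)$.

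**LEMMA 2.2.** *Consider a true statement about $F(M,\bar p)$ which either says that $t(\bar a)$ is defined or is a quantifier-free statement about values of terms. It rests on a finite $B\subseteq M$ containing the parameters and arguments, in the sense that it remains true of their images under any embedding of $B$ into a member of $\mathrm{mod}(T)$. In particular, if $M\subseteq N$ are in $\mathrm{mod}(T)$, we may regard $F(M,\bar p)$ as a substructure of $F(N,\bar p)$.*

PROOF. The relevant verdicts are given on a finite initial segment of an environment for $M$. Let $B$ consist of the elements enumerated in it. An embedding of $B$ into $N$ makes the same segment an initial segment of an environment for $N$. ⊣

**DEFINITION 2.3.** A *problem* is a pair $\mathcal P=(T,\varphi)$ of a theory and a sentence in its language. A *query* from $T$ to the problem $\mathcal Q=(T',\varphi')$ is a property of tuples $\bar p$ of the form "$F(M,\bar p)\models\varphi'$", where $F$ is a construction with parameters from $T$ to $T'$.

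We write $\mathcal P\le\mathcal Q$ if there is a sequence of queries from $T$ to $\mathcal Q$ relative to which $\varphi$ is one-shot learnable over $T$. This means that step $i$ of an environment also gives the answers to the first $i$ queries on tuples from the first $i$ entries.

As a construction may have infinitely many terms, a query need not be a first order formula. It is always invariant under isomorphism.

The relation $\le$ is reflexive. It is also transitive. If $\mathcal P\le\mathcal Q\le\mathcal R$, the learner for $\mathcal P$ can answer a query by running the learner for $\mathcal Q$ on $F(M,\bar p)$. That learner asks about structures $F'(F(M,\bar p),\bar t(\bar a))$. These are given by constructions with parameters $\bar p\bar a$, if we output a fixed model whenever $\bar t(\bar a)$ is undefined. The equivalence classes of $\le$ are called *degrees*.

Two problems $(T,\varphi)$ and $(T',\varphi')$ have a least upper bound, written with $\oplus$. Its models are the models of $T$, with a new unary predicate true everywhere, and the models of $T'$, with that predicate false everywhere. Its sentence is $\varphi$ on the former and $\varphi'$ on the latter.

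For $n\geq1$ the *$n$-th jump* $J_n$ is the problem given by the empty theory and the sentence $\exists x_1\forall x_2\exists x_3\cdots R(x_1,\dots,x_n)$.

**LEMMA 2.4.** *If $\varphi$ is $\Delta_{n+1}$ over $T$ then $(T,\varphi)\le J_n$.*

PROOF. Every $\Sigma_n$-formula $\theta(\bar p)$ is a query to $J_n$: pad its blocks to a common length $r$, and let $F(M,\bar p)$ be $M^r$, with $R$ defined by the matrix of $\theta$. Both $\varphi$ and $\neg\varphi$ have the form $\exists\bar p\,\neg\theta(\bar p)$ over $T$, and the learner waits for a witness to one of them. ⊣

## §3. A dichotomy.

We now define the sentences that will turn out to be the weakest.

**DEFINITION 3.1.** A *tower* $I$ of height $n\ge2$ consists of disjoint nonempty linear orders $I_2,\dots,I_n$ and a map $\delta$. For $3\le k\le n$, this map assigns to each pair $x<y$ in $I_k$ an element of $I_{k-1}$, in such a way that

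$$\delta(x,z)=\min\{\delta(x,y),\delta(y,z)\}\qquad\text{for }x<y<z.\tag{1}$$

We view towers as relational structures, using the graph of $\delta$. Every finite subset of a tower lies in a finite subtower: add a point from each $I_k$ and close under $\delta$ from the top down.

**EXAMPLE 3.2.** For a linear order $C$, let $E(C)$ be the set of functions $C\to\omega$ of finite support. Let $\delta(x,y)$ be the least point at which $x$ and $y$ differ, and order $x,y$ by their values at that point. Then (1) holds. So the orders $C_2=\omega$ and $C_{k+1}=E(C_k)$ form computable towers of every height.

By (1), $\delta(x,y)$ is nonincreasing in $y$. For $k\geq 3$, call $K\subseteq I_k$ *convergent* if it is nonempty, has no greatest element, and for each $x\in K$ the value $\delta(x,y)$ is the same for all sufficiently large $y\in K$. Denote this value by $\partial x$, and let $\partial K$ be the initial segment of $I_{k-1}$ generated by the elements $\partial x$. If $x<x'$ and $\partial x'$ exists, then by (1) so does $\partial x$, and $\partial x\le\partial x'$. It follows that

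$$\begin{gathered}\text{if }K'\text{ is a cofinal subset of }K\text{ and one of them is convergent,}\\ \text{then both are, their maps }\partial\text{ agree on }K'\text{, and }\partial K'=\partial K.\end{gathered}\tag{2}$$

**DEFINITION 3.3.** For $n\ge2$, the theory $T_n$ says that $I$ is a tower of height $n$ and that, putting $K_n=I_n$ and $K_{k-1}=\partial K_k$, the sets $K_n,\dots,K_3$ are convergent. The sentence $\lambda_n$ says that $K_2$ has a greatest element. Let $T_1$ be empty, and let $\lambda_1$ be $\exists x\,R(x)$. Put $\Lambda_n=(T_n,\lambda_n)$.

So $\Lambda_1=J_1$, and $\Lambda_2$ asks whether a linear order has a greatest element. Each $T_n$ is finitely axiomatized. In its models we have, for $c\in I_{k-1}$,

$$c\in K_{k-1}\iff\exists x\in K_k\ \forall y\in K_k\ \big(x<y\to c\le\delta(x,y)\big).$$

By downward induction $K_k$ is $\Sigma_{n-k+1}$-definable. Hence $\lambda_n$ is $\Sigma_n$ over $T_n$.

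**THEOREM 3.4.** *For every $n\ge1$, every theory $T$, and every sentence $\varphi$, exactly one of the following holds:*

(i) *$\varphi$ is $\Pi_n$ over $T$;*

(ii) *there is a construction $F$ from $T_n$ to $T$ such that for all $I\in\mathrm{mod}(T_n)$, $I\models\lambda_n$ if and only if $F(I)\models\varphi$.*

We prove four lemmas first. The first uses the idea that one exponentiation of a linear order absorbs one Turing jump, cf. Marcone and Montalbán [14]. Together with Theorem 3.4 it gives Theorem 1.2, without determinacy or a priority argument.

**LEMMA 3.5.** *Let $S(X,z)$ be a $\Sigma^0_n$ predicate of a set and a number. There is an algorithm that, with oracle $X$ and input $z$, produces an environment for a model $I$ of $T_n$ such that $I\models\lambda_n$ if and only if $S(X,z)$.*

PROOF. This is clear for $n=1$, so let $n\geq2$. For $k=2,\dots,n$ we define a nondecreasing sequence in the order $C_k$ of Example 3.2, uniformly computable from $z$ and $X^{(n-k)}$.

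The predicate $S(X,z)$ is uniformly equivalent to the finiteness of a set that is c.e. in $X^{(n-2)}$. For $k=2$, let the $i$-th term be the number of elements enumerated into this set in $i$ steps.

Suppose that $(c_i)$ is the sequence in $C_k$, with $k<n$. By the limit lemma it has approximations $c_i[s]\in C_k$ computable from $X^{(n-k-1)}$. Let $i(s)$ be the least $i<s$ with $c_i[s]\ne c_i[s+1]$, or $s$ if there is none, and put

$$d_s=\max\{c_i[s+1]:i\le i(s)\}.$$

Since $i(s)\to\infty$, for each $i$ we have $d_s\ge c_i$ for almost all $s$. Also, infinitely many $d_s$ are terms of $(c_i)$. Indeed, given $m$, let $s\geq m$ be the last stage with $i(s)\le m$. Then $c_i[s+1]=c_i$ for all $i\le m$, so $d_s=c_{i(s)}$. It follows that each tail of $(d_s)$ has a least element, and that these least elements generate the same initial segment of $C_k$ as $(c_i)$.

Let $x_0\in C_{k+1}$ be the zero function, and obtain $x_{s+1}$ from $x_s$ by adding $1$ to its value at $d_s$. For $s<t$ we have $x_s<x_t$ and $\delta(x_s,x_t)=\min\{d_s,\dots,d_{t-1}\}$. So $K=\{x_s:s\in\omega\}$ is convergent, and $\partial K$ is the initial segment generated by $(c_i)$. We take $(x_s)$ as the sequence in $C_{k+1}$.

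Finally, let $I_k=C_k$ for $k<n$, and let $I_n$ be the range of the last sequence. By (2), $I\models T_n$ and the first sequence is cofinal in $K_2$. So $I\models\lambda_n$ if and only if that sequence is bounded. ⊣

Next we need a Ramsey theorem. For a finite linear order $C$, a *$C$-space* is a finite linear order with a map $\delta$ into $C$ satisfying (1). If $C$ is identified with a set of positive reals in reverse order, these are the finite convexly ordered ultrametric spaces with distances in $C$. Nguyen Van Thé [16, Theorem 2] proved that they have the *Ramsey property*: for all $P,Q$ in the class and $r\in\omega$ there is an $R$ in the class such that every $r$-colouring of the embeddings $P\to R$ is constant on the embeddings into some copy of $Q$.

Finitely many $C$-spaces can be *concatenated*, by placing them one after another and letting $\delta$ be $\min C$ on pairs from different pieces. Finite towers can be concatenated in the same way, from $I_2$ upwards. The case $n=3$ of the next lemma is essentially a theorem of Bartoš, Kubiś, Kwiatkowska, and Malicki [3].

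**LEMMA 3.6.** *The finite towers of height $n$ have the Ramsey property.*

PROOF. For $n=2$ this is Ramsey's theorem. Let $n>2$, and let $P,Q,r$ be given. Write $P^-,Q^-$ for the towers without their top orders. Let $R^-$ work for $P^-,Q^-,r$, and let $C$ be its top order.

An embedding $e:P^-\to R^-$ turns $P_n$ into a $C$-space $P_e$, with the map $e\circ\delta$. Likewise $g:Q^-\to R^-$ gives a $C$-space $Q_g$. Let $Y$ be the concatenation of all the $Q_g$. Apply the Ramsey property of $C$-spaces once for each $e$. This gives a $C$-space $Z$ such that, for every $r$-colouring of the pairs $(e,h)$ with $h$ an embedding $P_e\to Z$, there is a copy of $Y$ in $Z$ on which the colour depends only on $e$.

Let $R$ be $R^-$ with $Z$ on top. The embeddings $P\to R$ are exactly the pairs $(e,h)$. Given a colouring of them, choose a copy of $Y$ as above. This induces a colouring of the embeddings $e$, where we use an arbitrary colour if $P_e$ does not embed into $Y$. Choose $g:Q^-\to R^-$ with homogeneous image. Then $g$ and the inclusion of $Q_g$ in the copy of $Y$ give the required copy of $Q$. ⊣

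Let $\mathcal L$ be the language of $T$. The next lemma is the usual amalgamation step behind Keisler's sandwiches, cf. [4].

**LEMMA 3.7.** *Let $\mathcal W$ be an $\mathcal L$-structure $W$ with additional unary predicates. Suppose that one of these defines an $\mathcal L$-structure $V\preceq_jW$, where $j\ge1$. Then there are an elementary extension $\mathcal W'$ of $\mathcal W$ and an $\mathcal L$-embedding $f:W\to W'$ such that $f$ is the identity on $V$ and $f[W]\preceq_{j-1}V'$.*

PROOF. Add to the elementary diagram of $\mathcal W$ constants $f(a)$ for $a\in W$. Add axioms saying that $f(a)\in V$, that $f(a)=a$ for $a\in V$, and that $V\models\theta(f(\bar a))$ for every $\Sigma_{j-1}$ or $\Pi_{j-1}$-formula $\theta$ of $\mathcal L$ with $W\models\theta(\bar a)$.

Take the conjunction of finitely many such $\theta(\bar a)$, and existentially quantify the elements outside $V$. The result is a $\Sigma_j$ statement with parameters in $V$. It holds in $W$, and hence in $V$. So the axioms are finitely satisfiable in $\mathcal W$, and compactness applies. ⊣

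We also use the Łoś–Tarski theorem [4], applied after naming all $\Sigma_{n-1}$-formulas. It says that if $\varphi$ is not $\Pi_n$ over $T$, then there are $A,B\in\mathrm{mod}(T)$ with

$$B\preceq_{n-1}A,\qquad A\models\varphi,\qquad B\models\neg\varphi.\tag{3}$$

A *stage* of a tower $I$ of height $h$ is a tuple $s=(s_2,\dots,s_h)\in I_2\times\dots\times I_h$. Write $s\lhd t$ if $s_k<t_k$ and $\delta(s_k,t_k)=s_{k-1}$ for all $3\le k\le h$. (For $h=2$ this always holds.) A *scaffold* on $I$ is an $\mathcal L$-structure $W$ with substructures $W_x$ for $x\in I_h$, and $A_s,B_s$ for the stages $s$, such that:

- (S1) $W_x\subseteq W_y$ for $x<y$, and $A_s,B_s\subseteq W_{s_h}$.
- (S2) $A_s\models T\cup\{\varphi\}$ and $B_s\models T\cup\{\neg\varphi\}$.
- (S3) If $s\lhd t$ and $s_2=t_2$, then $A_s\preceq A_t$ and $W_{s_h}\subseteq A_t$.
- (S4) If $s\lhd t$ and $s_2<t_2$, then $B_s\preceq B_t$ and $W_{s_h}\subseteq B_t$.

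The inclusions in (S3) and (S4) say that whatever was built under a wrong guess is later absorbed. This idea comes from the pairs of structures of Ash and Knight [2], and $\lhd$ is modelled on the true stage relations of Montalbán [15].

**LEMMA 3.8.** *If $\varphi$ is not $\Pi_n$ over $T$, then every finite tower $I$ of height $h\le n$ has a scaffold in which $W_x\preceq_{n-h}W$ for all $x\in I_h$.*

PROOF. We use induction on $h$. Let $I_h=\{x_0<\dots<x_r\}$ and $j=n-h+1$. We start from a structure $\mathcal W$ with an increasing family of predicates $V_c\preceq_jW$, and a sequence of indices $c_0,\dots,c_{r-1}$.

- If $h=2$, take $W=A$ with the single predicate $V=B$ from (3), and let every $c_i$ be its index.
- If $h>2$, let $\mathcal W$ be the scaffold on $I_2,\dots,I_{h-1}$ given by the induction hypothesis, with a predicate for each of its distinguished substructures. Put $V_c=W_c$ and $c_i=\delta(x_i,x_{i+1})$.

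By Lemma 3.7 there are an elementary chain $\mathcal W=\mathcal W^0\preceq\dots\preceq\mathcal W^r$ and $\mathcal L$-embeddings $f_i:W^i\to W^{i+1}$ such that $f_i$ is the identity on $V^i_{c_i}$ and

$$f_i[W^i]\preceq_{j-1}V^{i+1}_{c_i}\preceq_jW^{i+1}.$$

For $i\le l$ let $f_{il}:W^i\to W^l$ be the composite. If $i<l$ and $c=\min\{c_i,\dots,c_{l-1}\}$, then

$$f_{il}\text{ is the identity on }V^i_c,\qquad\text{and}\qquad f_{il}[W^i]\subseteq V^l_c.\tag{4}$$

This is because each $f_p$ with $i\le p<l$ is the identity on $V^p_c\subseteq V_c^{p+1}$, and one of them maps all of $W^p$ into $V^{p+1}_c$.

The new scaffold lives on $W^r$, with $W_{x_i}=f_{ir}[W^i]$. These substructures increase with $i$, and $W_{x_i}\preceq_{j-1}W^r$.

If $h=2$, put $A_{x_i}=W_{x_i}$ and $B_{x_i}=f_{ir}[V^i]$. Then (S1)–(S3) are immediate. Since $V^i\preceq V^l$ for $i<l$, (S4) follows from (4) by applying $f_{lr}$.

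If $h>2$, put $A_{(s,x_i)}=f_{ir}[A^i_s]$ and $B_{(s,x_i)}=f_{ir}[B^i_s]$ for each stage $s$ of the shorter tower. Every $\mathcal W^i$ is a scaffold on that tower, since (S1)–(S4) are expressed by sets of first order sentences. This gives (S1) and (S2).

Suppose that $(s,x_i)\lhd(t,x_l)$ and $s_2=t_2$. Then $i<l$ and $s\lhd t$, and by (1) the index $c$ in (4) is $\delta(x_i,x_l)=s_{h-1}$. So $A^i_s\subseteq V^i_c$. By (4), and by (S3) in $\mathcal W^l$,

$$f_{il}[A^i_s]=A^i_s\preceq A^l_s\preceq A^l_t,\qquad f_{il}[W^i]\subseteq V^l_c\subseteq A^l_t.$$

Applying $f_{lr}$ gives (S3). The same argument with $B$ for $A$ gives (S4). ⊣

It remains to make the scaffolds depend uniformly on the tower. For this we use the method of Ehrenfeucht and Mostowski [5], with indiscernibles indexed by a Ramsey class as in Scow [20].

PROOF OF THEOREM 3.4. Suppose that both (i) and (ii) hold, and let $X$ code the learners of $F$. By Lemma 3.5, every set that is $\Sigma^0_n$ in $X$ is then $\Pi^0_n$ in $X$, which is false.

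Now suppose that (i) fails. If $n=1$, take $B\subseteq A$ as in (3). Let $F(I)$ be $B$ if $R$ is empty, and $A$ otherwise. The terms are a constant for each $b\in B$ and, for each $a\in A$, a unary term with value $a$ that is defined exactly on $R$.

Let $n\ge2$. There is a countable two-sorted first order theory $T^*$ of a tower of height $n$ with a scaffold, in which "$a\in W_x$", "$a\in A_s$", and "$a\in B_s$" are relations between the sorts. Add Skolem functions to $T^*$. By Lemma 3.8, every finite tower of height $n$ is the tower of a model of $T^*$.

For a finite tower $P$, let $S_P$ be the space of complete types, consistent with $T^*$ and in variables indexed by $P$, which say that the variables give an embedding of $P$. This space is compact and nonempty.

*Claim. There are types $\pi_P\in S_P$ such that for every embedding $e:P\to Q$, the restriction of $\pi_Q$ along $e$ is $\pi_P$.*

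By compactness of $\prod_PS_P$ it suffices to achieve this for finitely many towers $P^1,\dots,P^m$ and finitely many formulas. Let $Q$ be the concatenation of the $P^i$. In a model of $T^*$, colour the embeddings of each $P^i$ by the truth values of the given formulas in its variables. By $m$ applications of Lemma 3.6, some model of $T^*$ contains a copy of $Q$ on which all these colourings are constant. Let $\pi_{P^i}$ be the type of any copy of $P^i$ inside that copy of $Q$. This proves the claim.

Let $I\in\mathrm{mod}(T_n)$. Its finite subtowers $P$ form a directed family, so the union of their types $\pi_P$ is consistent. Realize it, and let $I^*$ be the Skolem hull of the realization. Then $I^*$ is a countable model of $T^*$ whose tower contains $I$ as a subtower. Define

$$F(I)=\bigcup_{x\in I_n}W_x,$$

with $W_x$ computed in $I^*$. For each Skolem term $\tau(\bar y)$ we take a term $t(x,\bar y)$ with value $\tau(\bar y)$, defined when $x\in I_n$ and $\tau(\bar y)\in W_x$. Any first order statement in $I^*$ about elements of $I$ is one-shot learnable: wait until a finite subtower $P$ containing them has appeared, and consult $\pi_P$. So the learnability conditions of Definition 2.1 hold.

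It remains to show that $F(I)\models T$ and to determine the truth value of $\varphi$. For $x\in I_n$ define a stage $s(x)$ by $s_n(x)=x$ and $s_{k-1}(x)=\partial s_k(x)$, where $\partial$ is taken in $K_k$. By (2), each $s_k$ is a nondecreasing map from $I_n$ onto a cofinal subset of $K_k$. Since $K_n,\dots,K_3$ are convergent, for each $x$ we have $s(x)\lhd s(y)$ for all sufficiently large $y$.

Hence there is a cofinal sequence $x_0\le x_1\le\cdots$ in $I_n$ with $s(x_i)\lhd s(x_{i+1})$ for all $i$. We can choose it so that $s_2(x_i)$ is constant if $I\models\lambda_n$, and strictly increasing otherwise. In the first case (S1) and (S3) give

$$A_{s(x_i)}\subseteq W_{x_i}\subseteq A_{s(x_{i+1})},\qquad A_{s(x_i)}\preceq A_{s(x_{i+1})}.$$

So $F(I)$ is the union of an elementary chain of models of $T\cup\{\varphi\}$. In the second case (S1) and (S4) show that it is the union of the elementary chain of the $B_{s(x_i)}$, which are models of $T\cup\{\neg\varphi\}$. This proves (ii). ⊣

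## §4. The levels.

The *level* of a problem $(T,\varphi)$ is the least $n\geq0$ such that $\varphi$ is $\Delta_{n+1}$ over $T$. The problems of level $0$ are one-shot learnable, and form the least degree.

**THEOREM 4.1.** *For every problem $\mathcal P=(T,\varphi)$ and every $n\ge1$:*

(i) *$\Lambda_n\le\mathcal P$ if and only if $\varphi$ is not $\Delta_n$ over $T$;*

(ii) *$\mathcal P\le J_n$ if and only if $\varphi$ is $\Delta_{n+1}$ over $T$.*

*So $\mathcal P$ has level $n$ if and only if $\Lambda_n\le\mathcal P\le J_n$.*

PROOF. (i) If $\varphi$ is not $\Delta_n$, then one of $\varphi$ and $\neg\varphi$ is not $\Pi_n$. Theorem 3.4 gives a reduction with a single query.

Conversely, suppose that $\Lambda_n\le\mathcal P$ and that $\varphi$ is $\Delta_n$ over $T$. Let $X$ code the learner and the constructions of the reduction. Given a set $S$ that is $\Sigma^0_n$ in $X$, Lemma 3.5 provides uniformly $X$-computable environments for models of $T_n$, the $z$-th of which satisfies $\lambda_n$ exactly when $z\in S$. The answers to the queries about these models are uniformly $\Delta^0_n$ in $X$. So $X^{(n-1)}$ can run the learner and decide $S$. For $S=X^{(n)}$ this is impossible.

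(ii) One direction is Lemma 2.4. If $\mathcal P\le J_n$ and $\varphi$ is not $\Delta_{n+1}$, then $\Lambda_{n+1}\le J_n$ by (i). This contradicts (i), since the sentence of $J_n$ is $\Delta_{n+1}$. ⊣

With Theorem 1.1 and $\Lambda_1=J_1$, this determines the first three degrees.

**COROLLARY 4.2.** *All problems that are learnable but not one-shot learnable have the degree of $J_1$. A problem $\mathcal P$ is unlearnable if and only if $\Lambda_2\le\mathcal P$.*

Up to reversing the order, $\Lambda_2$ is Example 2.7 of [22]. That example is therefore the weakest unlearnable problem over any theory. The table compares these results and those of the next section with the classical ones.

| **Computability theory** | **Model theoretic learning** |
|---|---|
| uniformly invariant operator | problem used as an oracle |
| $n$-th jump | $J_n$ |
| nothing between the identity and the jump | Corollary 4.2 |
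| the jump is followed by the double jump | $J_1$ is followed by $\Lambda_2$, and $\Lambda_2<J_2$ |
| the operators are prewellordered | every countable partial order embeds |

## §5. Inside a level.

In this section graphs are finite, nonempty, undirected, and without loops. We attach a problem to each graph $G$.

The language has a binary relation $\to$ and a ternary relation for each vertex of $G$. We think of the ternary relations as colours. A *triangle* is an ordered triple $(z,x,u)$ with $z\to x\to u\to z$. The universal theory $U_G$ says:

- the relation $\to$ is asymmetric;
- every triangle has exactly one colour, and no other triple has a colour;
- if $(z,x,u)$ and $(z,y,u)$ are triangles and $x\to y$, then their colours are adjacent in $G$.

Let $\vartheta$ be the $\Sigma_2$-sentence saying that some element is *dominating*, that is, has an arrow to every other element. Put $\Theta_G=(U_G,\vartheta)$.

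Let $G^*$ be the following model of $U_G$. Orient the edges of $G$ along a linear order of its vertices. Add two elements $a,b$, with $b\to a$ and with $a\to v\to b$ for every vertex $v$. The triangles are the triples $(a,v,b)$ and their rotations. Give $(a,v,b)$ the colour $v$, and colour the rotations arbitrarily. By the third axiom,

$$\begin{gathered}\text{if a map }f\text{ from }G^*\text{ to a model of }U_H\text{ preserves arrows, then}\\ v\mapsto\text{the colour of }(f(a),f(v),f(b))\text{ is a homomorphism from }G\text{ to }H.\end{gathered}\tag{5}$$

We need one more property of towers.

**LEMMA 5.1.** *If $n\geq2$ and $I\subseteq I'$ are models of $T_n$ with $I_n$ cofinal in $I'_n$, then they agree on $\lambda_n$.*

PROOF. By (2) and downward induction on $k$, the set $K_k$ of $I$ is a cofinal subset of the set $K_k$ of $I'$. A linear order has a greatest element if and only if a given cofinal subset has one. ⊣

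**THEOREM 5.2.** *For every $n\ge2$ and all graphs $G,H$ the following are equivalent:*

(i) *there is a homomorphism from $G$ to $H$;*

(ii) *$\Theta_G\le\Theta_H$;*

(iii) *$\Theta_G\le\Lambda_n\oplus\Theta_H$.*

PROOF. For (i)⇒(ii), recolour the triangles along the homomorphism. The implication (ii)⇒(iii) is trivial. We assume that (i) fails and refute (iii).

Each axiom of $U_G$ concerns only tuples whose distinct entries are pairwise joined by arrows or form a coloured triple. So the finite models of $U_G$ are closed under free amalgamation. Let $M$ be their Fraïssé limit. It has the *extension property*: if $B$ is a finite model of $U_G$, then every embedding of a substructure of $B$ into $M$ extends to $B$. In particular $M\models\neg\vartheta$. Let $N=M\cup\{w\}$, where $w$ is a new dominating element. This creates no triangles, so $N\models U_G\cup\{\vartheta\}$.

We show that every query to $\Lambda_n\oplus\Theta_H$ with parameters from $M$ has the same answer in $M$ and in $N$. This suffices. A learner gives its verdict on $M$ after a finite segment of an environment, and that segment, with its answers, also begins an environment for $N$.

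Fix a construction $F$ and parameters from $M$, which we suppress. By Lemma 2.2, $F(M)\subseteq F(N)$. A quantifier-free statement about elements of $F(N)$ rests on a finite $B\subseteq N$, and by the extension property $B$ embeds into $M$ over $B\cap M$. Hence $F(M)\preceq_1F(N)$.

*Claim. Let $\rho$ be a quantifier-free formula, and let $d\in F(N)$ satisfy $\rho(d,c)$ for all $c\in F(M)$. Then there is a map $f:G^*\to F(M)$ such that $\rho(f(x),f(y))$ holds whenever $x\to y$.*

If $d\in F(M)$, the constant map with value $d$ works. Otherwise write $d=t(w)$, where $t$ is a term whose arguments from $M$ are suppressed. That $t(w)$ is defined rests on a set $B_0\cup\{w\}$, where $B_0\subseteq M$ is finite and contains everything suppressed. So $t(x)$ is defined for every $x\in M$ that has arrows to all of $B_0$.

Fix one such element $y_0$. Then $t(y_0)\in F(M)$, so $\rho(t(w),t(y_0))$ holds. This statement rests on a finite $B\supseteq B_0\cup\{w,y_0\}$.

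Placing $G^*$ next to $B_0$, with all arrows from $G^*$ to $B_0$, creates no triangles. So $M$ contains a copy of $G^*$ in this position. If $x\to y$ in this copy, then the map that fixes $B_0$ and sends $w,y_0$ to $x,y$ is an embedding. It extends to an embedding of $B$ into $M$, and therefore $\rho(t(x),t(y))$ holds. This proves the claim, with $f=t$.

Since $F(M)\subseteq F(N)$, the two structures lie on the same side of $\Lambda_n\oplus\Theta_H$.

*Case 1: both are models of $T_n$.* Suppose that some $d$ in the top order of $F(N)$ lies above the whole top order of $F(M)$. Let $\rho(d,c)$ say that $d\in I_n$, and that $c<d$ if $c\in I_n$. The claim gives $f(a)>f(v)>f(b)>f(a)$ for any vertex $v$ of $G$, which is absurd. So the top order of $F(M)$ is cofinal in that of $F(N)$, and Lemma 5.1 applies.

*Case 2: both are models of $U_H$.* As $F(M)\preceq_1F(N)$, an element of $F(M)$ is dominating in one structure if and only if it is dominating in the other. Suppose that some $d\in F(N)\setminus F(M)$ is dominating. The claim, with $\to$ for $\rho$, gives a map from $G^*$ to $F(M)$ that preserves arrows. By (5) there is a homomorphism from $G$ to $H$, contrary to assumption. So the two structures agree on $\vartheta$. ⊣

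**COROLLARY 5.3.** *For every $n\ge2$, every countable partial order embeds into the degrees of level $n$. Moreover $J_2\not\le\Lambda_n$. Hence $\Lambda_2<J_2$, and $\Lambda_n$ is incomparable with $J_2$ for $n\ge3$.*

PROOF. We have $\Theta_G\le J_2\le J_n$, so $\Lambda_n\oplus\Theta_G$ has level $n$. By Theorem 5.2 the map $G\mapsto\Lambda_n\oplus\Theta_G$ embeds the homomorphism order of finite graphs. That order contains every countable partial order [19, 8]. Finally, if $J_2\le\Lambda_n$ then (iii) of Theorem 5.2 would hold for all $G$ and $H$, whereas (i) does not. ⊣

The separations survive three changes in the definitions.

First, the proof uses $F$ only on $M$ and $N$. So it also applies if a query need only be meaningful on some models, and is answered arbitrarily on the others.

Second, background theories are not needed at level 2. Over the empty theory, the $\Sigma_2$-sentence $\bigwedge U_G\wedge\vartheta$ reduces to $\bigwedge U_H\wedge\vartheta$ exactly when there is a homomorphism from $G$ to $H$. For the reduction, recolour as before and also test $U_G$, which is possible because $J_1$ lies below every problem of positive level. For the converse, $F(M)\preceq_1F(N)$ implies that the two structures agree on $U_H$, and if both satisfy it then Case 2 applies.

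Third, it does not help the learner if the models of $U_G$ carry an arbitrary linear order. Take for $M$ the Fraïssé limit of the ordered models, and place $w$ in an irrational cut. In the claim, use two elements in place of $y_0$, one on each side of $w$. Choose them, and the copy of $G^*$, in the same interval over $B_0$ as $w$.
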